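# A Short Proof of Near-Optimal Reward-Free Exploration for Linear Mixture MDPs with Plug-in Solver

Claude

*Autonomous unpublished manuscript*

## Abstract

A transition model learned without rewards is most useful if it can be passed to any planner with any reward function. Chen, Hu, Yang and Wang (2022) proved that such a model can be learned for a linear mixture MDP of dimension $d$ and horizon $H$ from $\tilde O(d^2H^3/\epsilon^2)$ episodes, provided that $d\ge H$ and $\epsilon\le H/\sqrt d$. Their argument couples five regression estimators with a Bernstein-type analysis of total variance. We give a short, self-contained proof of their guarantee, using a simpler exploration algorithm. The proof needs no variance estimates, Bellman recursions or covering numbers, and its only tail bound is Markov's inequality. The main step turns a Hellinger confidence set into an ellipsoidal constraint by means of one bounded test function per transition. The resulting bound is $\tilde O(d^2H^3/\epsilon^2)$ with both restrictions removed.

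## 1 Introduction

In reward-free reinforcement learning (RL), an agent explores an environment before it is told what task to solve. The *plug-in* version of the problem asks the agent to keep only a transition model. Whatever reward is revealed later, every policy that is near-optimal in this model must be near-optimal in the environment.

Chen et al. (2022) studied this problem for time-inhomogeneous linear mixture MDPs. Their main result (their Theorem 2) solves it with

$$
K=\tilde O\left(\frac{d^2H^3+dH^4}{\epsilon^2}+\frac{d^{2.5}H^2+d^2H^3}{\epsilon}\right)\tag{1}
$$

episodes. Most of their proof is spent on the dependence on $H$. It builds an uncertainty value function and an optimistic version of it, estimates two conditional variances, and maintains five regressions. It then combines a self-normalized Bernstein inequality, the law of total variance and a self-bounding recursion.

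In this paper we prove the same guarantee by learning the distribution of whole trajectories. At each step $h$, the squared Hellinger radii of our confidence sets sum to $\tilde O(d^2)$ over all episodes. Squared Hellinger errors add along a trajectory, up to a constant factor. The final model therefore has total variation error $\tilde O(\sqrt{d^2H/K})$ under every policy. Since returns lie in $[0,H]$, every value is accurate to $\tilde O(\sqrt{d^2H^3/K})$. Rewards enter only at this last step.

Thus $\tilde O(d^2H^3/\epsilon^2)$ episodes suffice. This is the first term of (1) alone, and it answers the closing question of Chen et al. about broader parameter regimes. The assumptions and the requirement on the returned model are theirs. Replacing the exploration algorithm is part of the simplification, and we do not reanalyze their Algorithm 2.

## 2 Related Work

**RL with Linear Function Approximation.** Linear mixture MDPs are usually learned by value-targeted regression (Ayoub et al., 2020), with variance weighting to obtain sharp rates (Zhou et al., 2021). Wang et al. (2024) showed that likelihood methods give sharp regret bounds without variance weighting. Their bounds are expressed through an eluder dimension of the squared Hellinger distance. Our Lemma 2 is an estimate of this kind for linear mixtures, with no lower bound on the transition probabilities. To our knowledge, it is the new step in the proof. It joins the test function of $\rho$-estimation (Baraud & Birgé, 2018) to the usual determinant argument (e.g. Abbasi-Yadkori et al., 2011).

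**Reward-Free Reinforcement Learning.** Following the tabular work of Jin et al. (2020), linear mixture MDPs were treated by Zhang et al. (2021) and Chen et al. (2022). Zhang et al. (2023) extended the latter construction with two hierarchies of higher-moment regressions. They obtained $\tilde O(d^2H^2/\epsilon^2)$ for time-homogeneous transitions without assuming $d\ge H$. The algorithm closest to ours is Reward-free OMLE (Liu et al., 2023). We take from it the rule of playing a policy on which two plausible models disagree most in total variation, and of returning any surviving model. Nested confidence sets are also used by Chen et al.

**Hellinger Distance and Online Prediction.** Confidence sets around the predictions of an online log-loss learner appear in Foster et al. (2021). Our learner is the universal portfolio of Cover (1991), analyzed by the shrinking argument of Blum & Kalai (1999). Lemma 1 combines these known ideas. Lemma 3 is, up to its constant, a known consequence of Hellinger subadditivity (Jayram, 2009; Foster et al., 2024, Lemma D.2; see also Zhang, 2026, Lemma C.2). We prove it from one algebraic identity. Levy et al. (2026) also use subadditivity to save horizon factors, in contextual MDPs with finitely many states.

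## 3 Preliminaries

### 3.1 Episodic MDPs

An episodic MDP $(\mathcal S,\mathcal A,P,R,H,\nu)$ has a countable state space $\mathcal S$, an action set $\mathcal A$, transition kernels $P_h(\cdot|s,a)$ and rewards $R_h(s,a)\in[0,1]$ for $h\in[H]$. The initial distribution $\nu$ is given; Chen et al. take it to be a point mass. A policy $\pi$ consists of maps $\pi_h:\mathcal S\to\mathcal A$.

Let $\mathbb P^\pi_P$ be the law of the trajectory $(s_1,a_1,\dots,s_{H+1})$ under $\pi$ and $P$, and let $\mathbb E^\pi_P$ be its expectation. The value of $\pi$ is $V^\pi(P,R)=\mathbb E_P^\pi\sum_hR_h(s_h,a_h)$. A policy is $\epsilon$-optimal if its value is within $\epsilon$ of $\sup_\pi V^\pi(P,R)$.

For distributions $p,q$ on a countable set, write $\mathrm{TV}(p,q)=\frac12\|p-q\|_1$ and

$$
D(p,q)=\sum(\sqrt p-\sqrt q)^2=2-2\sum\sqrt{pq}.
$$

The Hellinger distance $\sqrt D$ is a metric, and $D(p,q)\le\|p-q\|_1\le2$. We use the convention $0/0=0$ and write $\|x\|_\Lambda^2=x^\top\Lambda x$.

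### 3.2 Linear Mixture MDPs

**Definition 1.** Let $\phi:\mathcal S\times\mathcal A\times\mathcal S\to\mathbb R^d$ be a known map with $\|\sum_{s'}\phi(s,a,s')V(s')\|_2\le1$ for all $(s,a)$ and all $V:\mathcal S\to[0,1]$. Put $P_\theta(s'|s,a)=\theta^\top\phi(s,a,s')$. The MDP is a *linear mixture MDP* if $P_h=P_{\theta_h^*}$ for unknown vectors $\theta_h^*$ whose norms are at most a known constant $B$.

Taking $V\equiv1$ shows that $B\ge1$. Splitting a function into its positive and negative parts gives

$$
\Big\|\sum_{s'}\phi(s,a,s')g(s')\Big\|_2\le2\qquad\text{for all }g:\mathcal S\to[-1,1].\tag{2}
$$

In particular, $\theta\mapsto P_\theta(\cdot|s,a)$ is continuous in $\ell_1$. Hence the set of valid parameters

$$
\Theta=\{\theta:\ \|\theta\|_2\le B,\ \ P_\theta(\cdot|s,a)\text{ is a distribution for all }s,a\}
$$

is compact and convex. Let $\mu$ be the uniform probability measure on $\Theta$ within its affine hull. If $\Theta$ is a single point, $\mu$ is the point mass.

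### 3.3 Reward-Free Reinforcement Learning

In the exploration phase, the agent plays $K$ episodes without rewards and returns a transition model $\tilde P$. In the planning phase, a reward $R$ is revealed, and an arbitrary solver returns an $\epsilon_{\rm opt}$-optimal policy of $(\mathcal S,\mathcal A,\tilde P,R,H,\nu)$. The solver sees none of the samples. We require that, with probability at least $1-\delta$, its output is $(\epsilon+\epsilon_{\rm opt})$-optimal in the true MDP, simultaneously for all rewards and solvers.

## 4 Reward-Free RL with Plug-in Solver

### 4.1 Algorithm

Let $(s_{k,h},a_{k,h})$ be the pair visited at step $h$ of episode $k$, and let $p_{k,h}^\theta=P_\theta(\cdot|s_{k,h},a_{k,h})$. For each step we keep one estimator, the posterior mean under the prior $\mu$:

$$
L_{k,h}(\theta)=\prod_{t<k}p^\theta_{t,h}(s_{t,h+1}),\qquad
\hat\theta_{k,h}=\frac{\int\theta\,L_{k,h}(\theta)\,d\mu(\theta)}{\int L_{k,h}(\theta)\,d\mu(\theta)}\in\Theta.\tag{3}
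$$

Its prediction of the next state is $\hat p_{k,h}=p_{k,h}^{\hat\theta_{k,h}}$. The confidence set consists of the parameters that stay close to the past predictions:

$$
\mathcal U_{k,h}=\Big\{\theta\in\Theta:\ \sum_{t<k}D(p^\theta_{t,h},\hat p_{t,h})\le\beta\Big\},\qquad
\beta=1+d\log(K+1)+2\log\frac{2H}{\delta}.\tag{4}
$$

Let $\mathcal M_k$ be the set of models $(P_{\theta_1},\dots,P_{\theta_H})$ with $\theta_h\in\mathcal U_{k,h}$ for every $h$. Both $\mathcal U_{k,h}$ and $\mathcal M_k$ shrink as $k$ grows.

> **Algorithm 1** Exploration Phase
>
> 1. Input: number of episodes $K$ and failure probability $\delta$.
> 2. For $k=1,\dots,K$:
>    - Let $W_k(\pi)=\sup_{Q,Q'\in\mathcal M_k}\mathrm{TV}(\mathbb P^\pi_Q,\mathbb P^\pi_{Q'})$.
>    - Play a policy $\pi_k$ with $W_k(\pi_k)\ge\frac12\sup_\pi W_k(\pi)$.
>    - Update (3) and (4) with the observed trajectory.
> 3. Output any $\tilde P\in\mathcal M_{K+1}$.

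### 4.2 Implementation Details

All choices are made by a fixed deterministic rule. There are then only countably many histories, so no question of measurability arises. If a confidence set becomes empty, the algorithm plays an arbitrary policy and returns an arbitrary valid model. The denominator in (3) is almost surely positive, by (7) below.

Like Algorithm 2 of Chen et al., Algorithm 1 optimizes jointly over policies and plausible models. As in their theorem, the guarantee concerns sample complexity and makes no claim about running time.

### 4.3 Sample Complexity

**Theorem 1.** *Let $K\ge1$, $\delta\in(0,1)$ and $\iota=\log(1+4B^2K^2)$. With probability at least $1-\delta$, the output of Algorithm 1 satisfies*

$$
\sup_\pi\mathrm{TV}(\mathbb P^\pi_P,\mathbb P^\pi_{\tilde P})\le103\sqrt{dH\beta\iota/K}.\tag{5}
$$

*On the same event, for every reward $R$ and every $\epsilon_{\rm opt}$-optimal policy $\hat\pi$ of $(\mathcal S,\mathcal A,\tilde P,R,H,\nu)$,*

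$$
\sup_\pi V^\pi(P,R)-V^{\hat\pi}(P,R)\le\epsilon_{\rm opt}+206\sqrt{dH^3\beta\iota/K}.\tag{6}
$$

*In particular, for every $\epsilon\in(0,H]$, a budget of*

$$
K=O\Big(\frac{d^2H^3}{\epsilon^2}\log^2\frac{2dH^2B}{\epsilon\delta}\Big)
$$

*episodes suffices to make every such $\hat\pi$ an $(\epsilon+\epsilon_{\rm opt})$-optimal policy of the true MDP.*

For $\epsilon>H$ every policy is $\epsilon$-optimal, so Theorem 1 gives the sample complexity (1) in all regimes. Up to logarithms, it matches the lower bound $\Omega(d^2H^3/\epsilon^2)$ of Chen et al. (their Theorem 3) wherever that bound applies. We neither use nor reprove the lower bound. The proof of Theorem 1 is in the appendices and relies on none of the cited results.

## 5 Conclusion

We have given an elementary proof that $\tilde O(d^2H^3/\epsilon^2)$ episodes suffice for reward-free exploration of a linear mixture MDP with any plug-in solver. Measuring errors in Hellinger distance yields the sharp dependence on the horizon without variance estimation. The learned model is accurate in total variation, so it also preserves expectations of bounded functions of the trajectory that are not sums of rewards. We leave open whether the exploration rule can be made computationally efficient at the same rate.

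## A Omitted Details in Section 4

### A.1 Notations

| Symbol | Explanation |
|---|---|
| $\mathbb E_k$ | Expectation given the first $k-1$ episodes, which determine $\pi_k$ and all $\mathcal U_{k,h}$ |
| $p_{k,h}$ | The true next-state distribution $p_{k,h}^{\theta_h^*}$ |
| $w_{k,h}$ | The squared radius $\max_{\theta\in\mathcal U_{k,h}}D(p_{k,h},p_{k,h}^\theta)\in[0,2]$, set to $0$ if $\mathcal U_{k,h}$ is empty |

The maximum is attained because $\mathcal U_{k,h}$ is compact and the objective is continuous. Note also that $\beta,\iota\ge1$.

### A.2 Proof Overview

The proof uses three lemmas. The first says that the true model is never discarded.

**Lemma 1.** *With probability at least $1-\delta/2$, we have $P\in\mathcal M_{K+1}$.*

The second is deterministic. It bounds the total uncertainty met during exploration, whichever policies are played.

**Lemma 2.** *If $P\in\mathcal M_{K+1}$, then $\sum_{k=1}^Kw_{k,h}\le81d\beta\iota$ for every $h\in[H]$.*

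The third passes from single transitions to trajectories.

**Lemma 3.** *For every policy $\pi$ and transition model $Q$,*

$$
\mathrm{TV}(\mathbb P_P^\pi,\mathbb P_Q^\pi)^2\le4\,\mathbb E_P^\pi\sum_{h=1}^HD\big(P_h(\cdot|s_h,a_h),Q_h(\cdot|s_h,a_h)\big).
$$

Since each $\pi_k$ nearly maximizes the disagreement within $\mathcal M_k$, Lemmas 1 and 3 bound the squared error of the output by a constant times $\mathbb E_k\sum_hw_{k,h}$, for every $k$. We then average over $k$ and apply Lemma 2.

### A.3 High-probability Events

*Proof of Lemma 1.* Fix $h$, drop it from the notation, and put $y_k=s_{k,h+1}$.

The set $\frac K{K+1}\theta^*+\frac1{K+1}\Theta$ lies in $\Theta$ and has $\mu$-measure at least $(K+1)^{-d}$. Every $\theta$ in it satisfies $p_t^\theta\ge\frac K{K+1}p_t$ pointwise. As $(\frac K{K+1})^K\ge e^{-1}$, almost surely

$$
\int L_k\,d\mu\ \ge\ e^{-1}(K+1)^{-d}L_k(\theta^*)>0\qquad(k\le K+1).\tag{7}
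$$

By linearity in $\theta$, we have $\hat p_k(y_k)=\int L_{k+1}\,d\mu\big/\int L_k\,d\mu$. The product of these ratios telescopes, so (7) gives

$$
\sum_{k=1}^K\log\frac{p_k(y_k)}{\hat p_k(y_k)}\le1+d\log(K+1).
$$

Condition on everything observed before $y_k$ is drawn. Then $Z_k=\sqrt{\hat p_k(y_k)/p_k(y_k)}$ has mean $\sum\sqrt{p_k\hat p_k}=1-\frac12D(p_k,\hat p_k)$. By Lemma 4 (Appendix B), with probability at least $1-\delta/(2H)$,

$$
\sum_{k=1}^KD(p_k,\hat p_k)\le\sum_{k=1}^K\log\frac{p_k(y_k)}{\hat p_k(y_k)}+2\log\frac{2H}\delta\le\beta.
$$

This says that $\theta_h^*\in\mathcal U_{K+1,h}$. A union bound over $h$ finishes the proof. ∎

We need one more event. Let $X_k=\frac1{2H}\sum_hw_{k,h}\in[0,1]$. Since $e^{-x}\le1-x/2$ on $[0,1]$, Lemma 4 applies with $Z_k=e^{-X_k}$ and $c_k=\frac12\mathbb E_kX_k$. Thus, with probability at least $1-\delta/2$,

$$
\sum_{k=1}^K\mathbb E_k\sum_{h=1}^Hw_{k,h}\le2\sum_{k=1}^K\sum_{h=1}^Hw_{k,h}+4H\log\frac2\delta.\tag{8}
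$$

Let $\mathcal E$ be the event that $P\in\mathcal M_{K+1}$ and (8) holds. It has probability at least $1-\delta$.

### A.4 Proof of Lemma 2

Again fix $h$ and drop it from the notation. Let $\vartheta_k\in\mathcal U_k$ attain $w_k$, put $q_k=p_k^{\vartheta_k}$, and define

$$
g_k=\frac{\sqrt{q_k}-\sqrt{p_k}}{\sqrt{q_k}+\sqrt{p_k}},\qquad
x_k=\sum_{s'}\phi(s_k,a_k,s')\,g_k(s').
$$

Then $|g_k|\le1$ and $\sum g_k^2p_k\le D(p_k,q_k)=w_k$. By (2), $\|x_k\|_2\le2$.

**A linear test for the Hellinger distance.** For every $\theta$ we have $x_k^\top(\theta-\theta^*)=\sum g_k(p_k^\theta-p_k)$. Taking $\theta=\vartheta_k$ gives

$$
x_k^\top(\vartheta_k-\theta^*)=w_k.\tag{9}
$$

Now take any $\theta\in\mathcal U_k$, so that $D(p_k,p_k^\theta)\le w_k$. The identity $q-p=(\sqrt q-\sqrt p)^2+2\sqrt p\,(\sqrt q-\sqrt p)$ and the Cauchy–Schwarz inequality give

$$
|x_k^\top(\theta-\theta^*)|\le D(p_k,p_k^\theta)+2\sqrt{w_kD(p_k,p_k^\theta)}\le3\sqrt{w_kD(p_k,p_k^\theta)}.\tag{10}
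$$

**Bounding the sum of the $w_k$.** Define

$$
\Lambda_k=B^{-2}I+\sum_{t<k}\frac{x_tx_t^\top}{w_t+1/K}.
$$

Both $\theta^*$ and $\vartheta_k$ lie in $\mathcal U_k$, so the triangle inequality for $\sqrt D$ gives

$$
\sum_{t<k}D(p_t,p_t^{\vartheta_k})\le2\sum_{t<k}\big(D(p_t,\hat p_t)+D(p_t^{\vartheta_k},\hat p_t)\big)\le4\beta.
$$

The confidence sets are nested, so (10) applies to $\vartheta_k$ at every time $t<k$. Together with $\|\vartheta_k-\theta^*\|_2\le2B$, this yields

$$
\|\vartheta_k-\theta^*\|_{\Lambda_k}^2\le4+9\sum_{t<k}D(p_t,p_t^{\vartheta_k})\le40\beta.
$$

By (9) and Cauchy–Schwarz, $w_k^2\le40\beta\|x_k\|_{\Lambda_k^{-1}}^2$. Therefore

$$
\frac{\det\Lambda_{k+1}}{\det\Lambda_k}
=1+\frac{\|x_k\|^2_{\Lambda_k^{-1}}}{w_k+1/K}
\ge1+\frac{w_k^2}{40\beta\,(w_k+1/K)}
\ge\exp\Big(\frac{w_k-1/K}{80\beta}\Big).
$$

The last step uses $1+z\ge e^{z/2}$ on $[0,1]$ and $w_k^2\ge(w_k+1/K)(w_k-1/K)$.

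Finally, $\Lambda_1=B^{-2}I$ and $\Lambda_{K+1}\preceq(B^{-2}+4K^2)I$, so the product of these $K$ ratios is at most $e^{d\iota}$. Hence $\sum_kw_k\le1+80d\beta\iota\le81d\beta\iota$. ∎

### A.5 Proof of Lemma 3

We use the triangular discrimination $\Delta(p,q)=\sum\frac{(p-q)^2}{p+q}$. Cauchy–Schwarz gives $2\,\mathrm{TV}^2\le\Delta$, and $(\sqrt p+\sqrt q)^2\le2(p+q)$ gives $\Delta\le2D$.

For distributions $p,q$ and numbers $u,v>0$,

$$
up-vq=\frac{u-v}{u+v}\,(up+vq)+\frac{2uv}{u+v}\,(p-q).
$$

Square this, divide by $up+vq$, and sum. The cross term vanishes because $\sum(p-q)=0$, leaving

$$
\sum\frac{(up-vq)^2}{up+vq}
=\frac{(u-v)^2}{u+v}+\Big(\frac{2uv}{u+v}\Big)^2\sum\frac{(p-q)^2}{up+vq}
\le\frac{(u-v)^2}{u+v}+4u\,\Delta(p,q).\tag{11}
$$

Here we used $\frac{uv}{u+v}\le\min(u,v)$ and $up+vq\ge\min(u,v)(p+q)$. The final bound also holds when $uv=0$, since the left side then equals $\frac{(u-v)^2}{u+v}$.

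Let $\Delta_h$ be the triangular discrimination between the laws of $(s_1,\dots,s_h)$ under $\mathbb P_P^\pi$ and $\mathbb P_Q^\pi$. Then $\Delta_1=0$. For each such prefix, apply (11) with $u$ and $v$ its probabilities under the two laws, $p=P_h(\cdot|s_h,a_h)$ and $q=Q_h(\cdot|s_h,a_h)$. Summing over prefixes gives

$$
\Delta_{h+1}\le\Delta_h+8\,\mathbb E_P^\pi D\big(P_h(\cdot|s_h,a_h),Q_h(\cdot|s_h,a_h)\big).
$$

The states determine the actions, so $2\,\mathrm{TV}(\mathbb P^\pi_P,\mathbb P^\pi_Q)^2\le\Delta_{H+1}$. Summing over $h$ proves the lemma. ∎

### A.6 Proof of Theorem 1

Work on the event $\mathcal E$, and let $\eta$ be the left side of (5). For each $k\le K$, both $P$ and $\tilde P$ belong to $\mathcal M_k$. The choice of $\pi_k$, the triangle inequality and Lemma 3 give

$$
\eta\le2W_k(\pi_k)\le4\sup_{Q\in\mathcal M_k}\mathrm{TV}(\mathbb P_P^{\pi_k},\mathbb P_Q^{\pi_k})\le8\Big(\mathbb E_k\sum_hw_{k,h}\Big)^{1/2}.
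$$

Square and sum over $k$. By (8), Lemma 2 and $2\log(2/\delta)\le\beta$,

$$
K\eta^2\le64\,(162\,dH\beta\iota+2H\beta)\le103^2\,dH\beta\iota.
$$

This proves (5).

Returns lie in $[0,H]$, so $|V^\pi(P,R)-V^\pi(\tilde P,R)|\le H\eta$ for all $\pi$ and $R$. If $\hat\pi$ is $\epsilon_{\rm opt}$-optimal for $(\tilde P,R)$, then for every $\pi$,

$$
V^\pi(P,R)\le V^\pi(\tilde P,R)+H\eta\le V^{\hat\pi}(\tilde P,R)+\epsilon_{\rm opt}+H\eta\le V^{\hat\pi}(P,R)+\epsilon_{\rm opt}+2H\eta.
$$

This proves (6).

Finally, let $\ell=\log\frac{2dH^2B}{\epsilon\delta}$ and $K=\lceil Cd^2H^3\ell^2/\epsilon^2\rceil$ with $C\ge2$. For $\epsilon\le H$ we have $\beta=O(d\ell\log C)$ and $\iota=O(\ell\log C)$. The last term of (6) is then $O(\epsilon\log C/\sqrt C)$, which is at most $\epsilon$ for a large enough absolute constant $C$. ∎

## B Auxiliary Lemma

**Lemma 4.** *Let $(\mathcal F_k)_{k=0}^K$ be a filtration. Suppose that $Z_k>0$ is $\mathcal F_k$-measurable, $c_k\in[0,1]$ is $\mathcal F_{k-1}$-measurable, and $\mathbb E[Z_k\mid\mathcal F_{k-1}]\le1-c_k$. Then for every $\delta'\in(0,1)$, with probability at least $1-\delta'$,*

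$$
\sum_{k=1}^Kc_k\le\sum_{k=1}^K\log\frac1{Z_k}+\log\frac1{\delta'}.
$$

*Proof.* Since $e^c(1-c)\le1$, successive conditioning gives $\mathbb E\prod_ke^{c_k}Z_k\le1$. By Markov's inequality, the product is at most $1/\delta'$ with probability at least $1-\delta'$. Taking logarithms gives the claim. ∎
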